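\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Linear Convergence of Mirror Descent on\\ Non-Hilbertizable Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
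Kumar, Belkin and Pandit proved that mirror descent on a reproducing kernel Banach space (RKBS) converges linearly, under hypotheses that force the space to be isomorphic to a Hilbert space. We remove this restriction without changing the algorithm. First, on any reflexive RKBS, we prove a linear rate when the conjugate of the mirror map is smooth and strongly convex along the span of the loss gradients. This condition is also necessary for a rate that is uniform over targets and starting points. Our rate improves the earlier one under its own hypotheses, and its leading constant is asymptotically optimal.

Second, we decide the condition for $p$-norm RKBSs. For $1<p<2$ and the square loss there are exactly two possibilities. If the kernel sections at the training inputs do phase retrieval, mirror descent converges linearly for all labels, at a rate that does not depend on them. Otherwise its worst-case error is of order exactly $t^{-2/(2-p)}$. The first case holds for every data set with Gaussian features, and with ReLU features if and only if no five inputs are collinear. Neither space is isomorphic to a Hilbert space.
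\end{abstract}

\section{Introduction}

A supervised learning problem supplies pairs $(x_i,y_i)$, $i=1,\dots,n$, and asks for a function in a model class $\cB$ that minimizes a loss functional $\sL$, such as
\begin{equation}\label{eq:square}
\sL_Y(f)=\sum_{i=1}^n (f(x_i)-y_i)^2,\qquad Y=(y_1,\dots,y_n).
\end{equation}
If $\cB$ is a reproducing kernel Hilbert space, gradient descent on \eqref{eq:square} updates only $n$ kernel coefficients. Started at zero, it converges linearly to the minimizer of least norm, and the rate does not depend on $Y$.

Reproducing kernel Banach spaces \citep{ZXZ09} offer many more geometries. For these spaces, \citet{KBP24} proposed a mirror descent algorithm (MDA) that again works with $n$ kernel coefficients. Their main theorem assumes that $\sL$ is $\gamma$-smooth and $\mu$-strongly convex, and that the mirror map $\Phi$ is $\rho$-smooth and $\nu$-strongly convex. With $\kappa_\sL=\gamma/\mu$ and $\kappa_\Phi=\rho/\nu$, it gives\footnote{Their statement contains the cocoercivity constant of $\partial\Phi$, for which we substitute its value $1/\rho$.}
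\begin{equation}\label{eq:old}
\sL(f_t)-\sL^*\le \exp\Big(-\frac{t}{\kappa_\sL\kappa_\Phi^2}\Big)\,(\sL(f_0)-\sL^*).
\end{equation}
They obtain the same bound under the Polyak-\L{}ojasiewicz (P\L) inequality.

Such a mirror map exists only if $\cB$ is \emph{Hilbertizable}, that is, isomorphic to a Hilbert space. This rules out the standard infinite-dimensional $p$-norm RKBSs, and \citet{KBP24} consider a linear rate unlikely outside the Hilbertizable class. For the $p$-norm spaces that they construct, the guarantee they state is $O(1/\sqrt t)$. We therefore ask: \emph{when exactly does MDA converge linearly?}

Our contributions are as follows.
\begin{enumerate}
\item \textbf{A linear rate on any reflexive RKBS:} Let $\cE\subseteq\cB^*$ be a closed subspace that contains the gradients of $\sL$. For \eqref{eq:square}, it is the span of the kernel sections at the inputs.

\textbf{Informal Theorem 1} (Theorems~\ref{thm:necessary} and~\ref{thm:main}): \emph{Suppose that $\Phi^*$ is smooth and strongly convex along $\cE$, with condition number $\kappa_\Phi$. On a smooth P\L{} loss, each step of MDA multiplies the excess loss by at most}
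\begin{equation}\label{eq:new}
1-\frac{4}{\kappa_\sL(1+\sqrt{\kappa_\Phi})^2}.
\end{equation}
\emph{The hypothesis on $\Phi^*$ is necessary for a rate that is uniform over targets and starting points.}

This contains \eqref{eq:old} and its P\L{} version. It also improves the factor $1-1/(\kappa_\sL\kappa_\Phi)$ given by relative smoothness, and the constant $4$ cannot be increased.

\item \textbf{A dichotomy for $p$-norm RKBSs:} Here the mirror map $\frac12\|\cdot\|_\cB^2$ is in general not both smooth and strongly convex. For every $1<p<\infty$ we compute its condition number along $\cE$, up to a factor that depends only on $p$ (Proposition~\ref{prop:overlap}).

\textbf{Informal Theorem 2} (Theorem~\ref{thm:dichotomy}): \emph{Let $1<p<2$. If every function in $\cE$ is determined up to sign by its absolute value, then MDA minimizes \eqref{eq:square} at a linear rate independent of $Y$. If not, its worst-case error after $t$ steps is of order exactly $t^{-2/(2-p)}$.}

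\item \textbf{Instantiation on example RKBSs:} The linear case holds for all data when the features are real analytic. With $k$ generic centers its threshold is $k=2n-1$. With ReLU features it holds exactly when no five inputs are collinear. With leaky ReLU features and well-conditioned inputs, $\kappa_\Phi$ is bounded independently of $n$ and of the input dimension, for every $1<p<\infty$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Mirror descent:} The method is due to \citet{NY83}. Relative smoothness and relative strong convexity \citep{BBT17,LFN18} give the factor $1-1/(\kappa_\sL\kappa_\Phi)$ under the hypotheses of \eqref{eq:old}. See \citet{AKL22} for infinite dimensions, and \citet{BBCTW19} and \citet{RBU20} for P\L-type conditions. Better constants are available when the Bregman divergence is nearly symmetric. For strongly convex losses in the Euclidean norm, they also follow from quadratic constraints \citep{LLHL25}. The factor \eqref{eq:new} needs neither structure.

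Our optimality statements concern MDA with a constant learning rate. Momentum can be faster. Steepest descent is linear on smooth P\L{} losses in any norm, but in general it neither keeps the kernel representation nor finds the minimizer of least norm.

\paragraph{Linear rates in Banach spaces:} \citet{KBP24} and \citet{BW25} show that a smooth and strongly convex functional exists only on a Hilbertizable space. \citet{DG21} avoid this obstruction when the objective contains an explicit strongly convex regularizer. Their rate degenerates as the regularizer is removed, so it does not cover \eqref{eq:square}.

\paragraph{Interpolation and the dual problem:} Mirror descent selects the interpolant of least potential \citep{GLSS18,AH19}. On the square loss it is gradient descent on a dual function \citep{Yin10}, a viewpoint that we borrow. \citet{LY13} and \citet{Sch16} derive linear rates from restricted strong convexity of this dual function, with constants that depend on the solution. \citet{CMM21} use a small-ball assumption to control the dual curvature in $p$-norm spaces, in order to approximate interpolants by random features. Proposition~\ref{prop:leaky} uses the same idea.

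\paragraph{Phase retrieval:} The finite-dimensional criterion and the threshold $2n-1$ are due to \citet{BCE06}. \citet{FOPT24} characterize stable phase retrieval in function spaces by the absence of almost disjoint pairs. To our knowledge, these properties have not previously been related to the rate of mirror descent.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the setting and defines regularity along a subspace. Section~\ref{sec:theory} shows that it is necessary and sufficient for a uniform linear rate. Section~\ref{sec:examples} treats $p$-norm RKBSs. Deferred proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\noindent\emph{Notations}: $\cB$ is a real reflexive Banach space and $\ip fg$ is the pairing of $f\in\cB$ with $g\in\cB^*$. Both norms are written $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The G\^ateaux derivative of $\sL$ at $f$ is $\partial_f\sL$, and $\sL^*=\inf\sL$ is assumed finite.

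\smallskip
\noindent\emph{Reproducing kernels}: $\cB$ is an RKBS if it consists of functions on a set $\cX$ and all point evaluations are continuous. The kernel section $K(x,\cdot)\in\cB^*$ is then defined by $f(x)=\ip f{K(x,\cdot)}$.

\subsection{Definitions for Functional Optimization}

\begin{definition}[Smoothness, strong convexity, P\L]
A G\^ateaux differentiable functional $\sL:\cB\to\R$ is \emph{$\gamma$-smooth} if
\[
\sL(f+d)\le \sL(f)+\ip d{\partial_f\sL}+\tfrac\gamma2\|d\|^2\qquad\text{for all }f,d\in\cB.
\]
It is \emph{$\mu$-strongly convex} if the reverse inequality holds with $\mu$ in place of $\gamma$. It is \emph{$\mu$-P\L} if $\|\partial_f\sL\|^2\ge2\mu(\sL(f)-\sL^*)$ for all $f$.
\end{definition}

Minimizing over $d$ shows that $\mu$-strong convexity implies $\mu$-P\L, and that $\gamma$-smoothness implies
\begin{equation}\label{eq:gradbound}
\|\partial_f\sL\|^2\le2\gamma(\sL(f)-\sL^*).
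\end{equation}
We may therefore always assume $0<\mu\le\gamma$.

\subsection{Problem Setup and Gradient Spaces}

A closed subspace $\cE\ne\{0\}$ of $\cB^*$ is a \emph{gradient space} for $\sL$ if $\partial_f\sL\in\cE$ for all $f$. Let $\cE^\perp\subseteq\cB$ be its annihilator. By reflexivity and the Hahn--Banach theorem,
\[
\|d\|_\cE:=\max_{h\in\cE,\ \|h\|=1}\ip dh=\operatorname{dist}(d,\cE^\perp)\le\|d\|.
\]
The loss is constant on cosets of $\cE^\perp$. Hence $\gamma$-smoothness improves itself to
\begin{equation}\label{eq:smoothE}
\sL(f+d)\le \sL(f)+\ip d{\partial_f\sL}+\tfrac\gamma2\|d\|_\cE^2.
\end{equation}

Every differentiable loss $\sum_i\ell(f(x_i),y_i)$ has the gradient space $\cE=\operatorname{span}\{K(x_i,\cdot)\}$. For the square loss, let $\sS f=(f(x_i))_{i\le n}$ and $V=\sS\cB\subseteq\R^n$. The adjoint $\sS^*c=\sum_ic_iK(x_i,\cdot)$ is a bijection from $V$ to $\cE$. Projecting $Y$ orthogonally onto $V$ changes $\sL_Y$ by a constant, so we may assume $Y=\sS f^*$. Then $\sL_Y(f)=|\sS(f-f^*)|^2$ and $\partial_f\sL_Y=2\sS^*\sS(f-f^*)$. Put
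\begin{equation}\label{eq:constants}
\gamma=2\max_{c\in V,\,|c|=1}\|\sS^*c\|^2,\qquad \mu=2\min_{c\in V,\,|c|=1}\|\sS^*c\|^2>0.
\end{equation}
With these constants, $\sL=\sL_Y$ is $\gamma$-smooth, is $\mu$-P\L, and satisfies
\begin{equation}\label{eq:growth}
\sL(f)-\sL(f^*)\ge\tfrac\mu2\|f-f^*\|_\cE^2\qquad\text{for all }f\in\cB.
\end{equation}
It is never strongly convex when $\dim\cB>n$.

\subsection{Mirror Maps}

A \emph{mirror map} is a continuous, strictly convex $\Phi:\cB\to\R$ whose subgradients fill $\cB^*$. Its conjugate $\Phi^*$ is finite and G\^ateaux differentiable, with derivative $\sT:=(\partial\Phi)^{-1}:\cB^*\to\cB$. Given $g_0\in\cB^*$ and a learning rate $\eta>0$, MDA is the iteration
\begin{equation}\label{eq:mda}
f_t=\sT g_t,\qquad g_{t+1}=g_t-\eta\,\partial_{f_t}\sL.
\end{equation}
The dual iterates stay in $g_0+\cE$. We write
\[
\fD(g',g)=\Phi^*(g')-\Phi^*(g)-\ip{\sT g}{g'-g}
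\]
for the Bregman divergence of $\Phi^*$.

\begin{definition}[Regularity along a subspace]
Let $\cA$ be a coset of $\cE$. The mirror map is \emph{$(\nu,\rho)$-regular along $\cA$}, where $0<\nu\le\rho<\infty$, if
\begin{equation}\label{eq:regular}
\frac1{2\rho}\|g'-g\|^2\le\fD(g',g)\le\frac1{2\nu}\|g'-g\|^2\qquad\text{for all }g,g'\in\cA.
\end{equation}
It is \emph{regular along $\cA$} if this holds for some $\nu$ and $\rho$.
\end{definition}

If $\Phi$ is $\nu$-strongly convex and $\rho$-smooth, then conjugating the two defining inequalities gives \eqref{eq:regular} on all of $\cB^*$. The setting of \citet{KBP24} is thus the case $\cE=\cB^*$.

\section{Theoretical results: When Mirror Descent Converges Linearly}\label{sec:theory}

\subsection{No uniform linear rate without regularity}

We first identify what a linear rate requires. Consider the translates $\sL_a(f)=\sL(f-a)$, $a\in\cB$, of one loss. For the square loss, translating amounts to changing the labels.

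\begin{theorem}[necessity]\label{thm:necessary}
Let $\sL$ be convex and $\gamma$-smooth, have gradient space $\cE$, and satisfy \eqref{eq:growth} for some $f^*$ and $\mu>0$. Let $\Phi$ be any mirror map and $\cA$ a coset of $\cE$. Suppose there are $\eta,C>0$ and $\lambda\in(0,1)$ such that MDA on $\sL_a$ satisfies
\[
\sL_a(f_t)-\sL^*\le C^2\lambda^{2t}(\sL_a(f_0)-\sL^*)\qquad\text{for all }a\in\cB,\ g_0\in\cA,\ t\ge0.
\]
Then $\Phi$ is regular along $\cA$, and $\cE$ is isomorphic to a Hilbert space.
\end{theorem}

The proof is in Appendix~\ref{app:necessary}. For $\cE=\cB^*$, the theorem confirms the expectation of \citet{KBP24}. For example, on an infinite-dimensional $L^p$ with $p>2$, no mirror map gives a uniform linear rate on the smooth P\L{} losses $\frac12\|f-a\|_p^2$. However, the obstruction lies in $\cE$, and for a finite sample $\cE$ is finite-dimensional.

\subsection{Linear rate for unconstrained optimization}

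\begin{theorem}[unconstrained optimization]\label{thm:main}
Let $\cB$ be a reflexive RKBS. Let $\sL$ be $\gamma$-smooth and $\mu$-P\L{} with gradient space $\cE$, and let $\Phi$ be $(\nu,\rho)$-regular along $g_0+\cE$. Put $\kappa_\sL=\gamma/\mu$ and $\kappa_\Phi=\rho/\nu$. For every $s\in(0,1)$, MDA with $\eta=2s\nu/\gamma$ satisfies
\begin{equation}\label{eq:rate}
\sL(f_{t+1})-\sL^*\le(1-\theta)(\sL(f_t)-\sL^*),\qquad
\theta=\frac4{\kappa_\sL}\Big(\frac{\kappa_\Phi}s+\frac1{1-s}\Big)^{-1}.
\end{equation}
The choice $s=\sqrt{\kappa_\Phi}/(1+\sqrt{\kappa_\Phi})$ gives the factor \eqref{eq:new}.

Moreover, $\|g_t-g_\infty\|=O((1-\theta)^{t/2})$ for some $g_\infty$, and $f_\infty=\sT g_\infty$ minimizes $\sL$. If $g_0\in\cE$, then $f_\infty$ minimizes $\Phi$ on $f_\infty+\cE^\perp$.
\end{theorem}

The loss need not be convex, and its minimizer need not be unique. The losses of Theorem~\ref{thm:necessary} are $\mu/4$-P\L, by \eqref{eq:growth} and the inequality $\sL(f)-\sL^*\le\|f-f^*\|_\cE\|\partial_f\sL\|$. For them, regularity is therefore equivalent to a uniform linear rate.

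The usual analysis applies the two sides of \eqref{eq:regular} separately. In a Hilbert space they can be combined by subtracting a quadratic \citep[Theorem~2.1.12]{Nes04}. The next lemma combines them in an arbitrary norm.

\begin{lemma}\label{lem:key}
Let $\Phi$ be $(\nu,\rho)$-regular along $\cA$, and let $g,g'\in\cA$. Put $a=\|\sT g'-\sT g\|_\cE$ and $b=\|g'-g\|$. Then $a\le b/\nu$, and for every $s\in(0,1)$,
\[
\ip{\sT g'-\sT g}{g'-g}\ \ge\ s\nu a^2+\frac{b^2}{\rho+\nu s/(1-s)}.
\]
\end{lemma}

\begin{proof}
Let $h\in\cE$. Apply the upper bound in \eqref{eq:regular} to $\fD(g'-h,g')$ and the lower bound to $\fD(g'-h,g)$. Subtracting gives
\[
\fD(g',g)\ge\ip{\sT g'-\sT g}h-\frac{\|h\|^2}{2\nu}+\frac{\|g'-g-h\|^2}{2\rho}.
\]
Given $\tau\ge0$, choose $h$ with $\|h\|=\tau$ and $\ip{\sT g'-\sT g}h=\tau a$, and use $\|g'-g-h\|\ge|b-\tau|$. The resulting bound also holds for $\fD(g,g')$, by symmetry. So $Q:=\ip{\sT g'-\sT g}{g'-g}=\fD(g',g)+\fD(g,g')$ satisfies
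\[
Q\ge2\tau a-\frac{\tau^2}\nu+\frac{(b-\tau)^2}\rho.
\]
For $m\ge0$ we have $(b-\tau)^2/\rho\ge2m(b-\tau)-\rho m^2$. Taking $\tau=\nu(a-m)_+$ yields
\begin{equation}\label{eq:Q}
Q\ge\nu(a-m)_+^2+2mb-\rho m^2.
\end{equation}
With $m=0$ we get $\nu a^2\le Q\le ab$, which is the first claim. Next, $a\le(a-m)_++m$, so the Cauchy--Schwarz inequality gives $a^2\le(a-m)_+^2/s+m^2/(1-s)$. Together with \eqref{eq:Q}, this shows
\[
Q-s\nu a^2\ge2mb-\Big(\rho+\frac{\nu s}{1-s}\Big)m^2.
\]
Maximizing over $m\ge0$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $u_t=\partial_{f_t}\sL$, so that $g_{t+1}-g_t=-\eta u_t$. Since $\eta\gamma/2=s\nu$, inequality \eqref{eq:smoothE} and Lemma~\ref{lem:key} give
\begin{align*}
\sL(f_t)-\sL(f_{t+1})
&\ge\frac1\eta\Big(\ip{f_{t+1}-f_t}{g_{t+1}-g_t}-s\nu\|f_{t+1}-f_t\|_\cE^2\Big)\\
&\ge\frac{\eta\|u_t\|^2}{\rho+\nu s/(1-s)}
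=\frac2\gamma\Big(\frac{\kappa_\Phi}s+\frac1{1-s}\Big)^{-1}\|u_t\|^2.
\end{align*}
The P\L{} inequality now gives \eqref{eq:rate}. At the stated value of $s$, we have $\kappa_\Phi/s+1/(1-s)=(1+\sqrt{\kappa_\Phi})^2$.

By \eqref{eq:gradbound}, $\|u_t\|=O((1-\theta)^{t/2})$. Summing the increments shows that $g_t$ converges at this rate to some $g_\infty\in g_0+\cE$. Lemma~\ref{lem:key} gives $\|f_\infty-f_t\|_\cE\to0$. Applying \eqref{eq:smoothE} at $f_t$ with $d=f_\infty-f_t$ and letting $t\to\infty$, we get $\sL(f_\infty)\le\sL^*$. Finally, if $g_0\in\cE$, then $g_\infty$ is a subgradient of $\Phi$ at $f_\infty$ that vanishes on $\cE^\perp$.
\end{proof}

\begin{remark}[Sharpness]
On Euclidean $\R^2$, take $\sL(z)=\frac12(\gamma z_1^2+\mu z_2^2)$ and $\Phi(z)=\frac12(\nu z_1^2+\rho z_2^2)$. MDA multiplies the coordinates by $1-\eta\gamma/\nu$ and $1-\eta\mu/\rho$. For every $\eta$, one of these has modulus at least $(\kappa-1)/(\kappa+1)$, where $\kappa=\kappa_\sL\kappa_\Phi$. Hence no constant learning rate guarantees $\theta>4/\kappa$. The value of $\theta$ in \eqref{eq:new} is within a factor $(1+\kappa_\Phi^{-1/2})^2$ of this limit, and the factor tends to $1$ as $\kappa_\Phi\to\infty$.
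\end{remark}

\section{Examples of MD on $p$-norm RKBSs}\label{sec:examples}

Let $1<p<\infty$, $p\neq2$, and $1/p+1/q=1$. Let $(\Omega,\pi)$ be a $\sigma$-finite measure space, and let $H:\cX\times\Omega\to\R$ be a feature map with $H(x,\cdot)\in L^q(\pi)$ for all $x$. Define
\[
\cB_p=\Big\{f_\alpha=\int\alpha(w)H(\cdot,w)\,d\pi(w)\ :\ \alpha\in L^p(\pi)\Big\},\qquad
\|f\|=\min_{f_\alpha=f}\|\alpha\|_p.
\]
The counting measure on $k$ centers gives the spaces of \citet{KBP24}. As a quotient of $L^p$, the space $\cB_p$ is uniformly convex. Its dual is the closed span of the functions $H(x,\cdot)$ in $L^q$, with $K(x,\cdot)$ identified with $H(x,\cdot)$. We use the mirror map $\Phi=\frac12\|\cdot\|^2$, for which\footnote{Algorithm~1 of \citet{KBP24} prints the exponent $q-1$ in the denominator. Differentiating $\frac12\|g\|_q^2$ gives $q-2$.}
\[
\Phi^*(g)=\tfrac12\|g\|_q^2,\qquad
\sT g=f_\alpha\ \text{ with }\ \alpha=\frac{\sgn(g)|g|^{q-1}}{\|g\|_q^{q-2}},\qquad \sT0=0.
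\]

\paragraph{Curvature of the mirror map:} Regularity is governed by how much the functions in $\cE$ overlap. For $g\ne0$ put
\[
W(g,h)=\|g\|_q^{2-q}\int_{\{h\ne0\}}|g|^{q-2}h^2\,d\pi\in[0,\infty].
\]
Let $\sigma_-$ and $\sigma_+$ be the infimum and the supremum of $W(g,h)$ over unit vectors $g,h\in\cE$. By H\"older's inequality and the choice $h=g$, we have $\sigma_+=1$ if $p<2$, and $\sigma_-=1$ if $p>2$.

\begin{proposition}\label{prop:overlap}
The map $\Phi$ is regular along $\cE$ if and only if $\sigma_->0$ and $\sigma_+<\infty$. In that case one can take $1/\rho=\min\{1,q-1\}\sigma_-$ and $1/\nu=\max\{1,q-1\}\sigma_+$, so that
\[
\kappa_\Phi=\max\{p-1,q-1\}\,\frac{\sigma_+}{\sigma_-}.
\]
Every admissible pair satisfies $\rho/\nu\ge\min\{p-1,q-1\}\,\sigma_+/\sigma_-$.
\end{proposition}

\begin{proof}
If $g,h\in\cE$ are linearly dependent, then $\fD(g+h,g)=\frac12\|h\|_q^2$, and $W(g,h)=\|h\|_q^2$ when $g\neq 0$. This is consistent with the stated constants. It also shows that every admissible pair has $\nu\le1\le\rho$.

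Now let $g,h$ be independent. Put $g_s=g+sh$, $N(s)=\|g_s\|_q^q>0$ and $\varphi=\frac12N^{2/q}$. By Tonelli's theorem, $N'=q\int\sgn(g_s)|g_s|^{q-1}h\,d\pi$ is locally absolutely continuous, with derivative $q(q-1)\int_{\{h\neq0\}}|g_s|^{q-2}h^2\,d\pi$. Thus, for almost every $s$,
\[
\varphi''(s)=(q-1)W(g_s,h)+(2-q)m_s^2,\qquad m_s=\|g_s\|_q^{1-q}\int\sgn(g_s)|g_s|^{q-1}h\,d\pi.
\]
The Cauchy--Schwarz inequality gives $m_s^2\le W(g_s,h)$. Therefore
\begin{equation}\label{eq:hess}
\min\{1,q-1\}\,W(g_s,h)\le\varphi''(s)\le\max\{1,q-1\}\,W(g_s,h).
\end{equation}
Sufficiency follows from $\fD(g+h,g)=\int_0^1(1-s)\varphi''(s)\,ds$.

Conversely, \eqref{eq:regular} implies $\|h\|_q^2/\rho\le\varphi''(s)\le\|h\|_q^2/\nu$ for almost every $s$. Let $s\to0$ through values where this and \eqref{eq:hess} hold. If $q>2$, then $W$ is continuous, and we get $\sigma_-\ge(p-1)/\rho$. If $q<2$, Fatou's lemma gives $\sigma_+\le(p-1)/\nu$. Together with $\nu\le1\le\rho$ and $(p-1)(q-1)=1$, these bounds prove the remaining claims.
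\end{proof}

\paragraph{Convergence of MDA:} A subspace $\cE\subseteq L^q$ \emph{does phase retrieval} if, for $g,h\in\cE$, the equality $|g|=|h|$ implies $g=\pm h$. Since $g^2-h^2=(g+h)(g-h)$, it is equivalent that no two nonzero elements of $\cE$ have product zero almost everywhere.

For the square loss, run MDA from $g_0=0$ and define the worst-case relative error
\[
e(t)=\sup_Y\frac{\sL_Y(f_t)-\sL_Y^*}{\sL_Y(0)-\sL_Y^*},
\]
where $Y$ ranges over all labels for which the denominator is positive.

\begin{theorem}[dichotomy]\label{thm:dichotomy}
Let $1<p<2$, and fix inputs $x_1,\dots,x_n$ with $\cE=\operatorname{span}\{H(x_i,\cdot)\}\ne\{0\}$. Let $\gamma,\mu$ be as in \eqref{eq:constants}, and let $0<\eta<2(p-1)/\gamma$.
\begin{enumerate}
\item[(a)] If $\cE$ does phase retrieval, then $\sigma_->0$. Theorem~\ref{thm:main} then applies with $\nu=p-1$ and $\rho=1/\sigma_-$, for every smooth P\L{} loss with gradient space $\cE$ and every $g_0\in\cE$. In particular, $e(t)\le(1-\theta)^t$.
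\item[(b)] If $\cE$ does not do phase retrieval, there are constants $0<C_-\le C_+$ such that
\[
C_-\,t^{-2/(2-p)}\le e(t)\le C_+\,t^{-2/(2-p)}\qquad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $q>2$, the function $W$ is continuous on the compact set of pairs of unit vectors in $\cE$. It vanishes only if $gh=0$. Hence $\sigma_->0$, and Proposition~\ref{prop:overlap} applies.

(b) Assume $Y\in V$, and write $g_t=\sS^*c_t$ with $c_t\in V$. The convex function $\psi(c)=\frac12\|\sS^*c\|_q^2$ on $V$ has gradient $\sS\sT\sS^*c$. So MDA reads
\[
c_0=0,\qquad c_{t+1}=c_t-2\eta r_t,\qquad r_t=\nabla\psi(c_t)-Y,\qquad \sL_Y(f_t)=|r_t|^2.
\]
By \eqref{eq:hess}, $\psi$ is $\beta$-smooth with $\beta=(q-1)\gamma/2$. As $2\eta<2/\beta$, the map $c\mapsto c-2\eta\nabla\psi(c)$ is nonexpansive.

Since $\psi(c)\ge\mu|c|^2/4$, there is $c^*$ with $\nabla\psi(c^*)=Y$. From $\ip Y{c^*}=2\psi(c^*)$ we get $|c^*|\le2|Y|/\mu$. Nonexpansiveness gives $|c_t-c^*|\le|c^*|$. Thus, if $Y$ ranges over a bounded set, all the points $c_t$ and $c^*$ lie in one ball. The constants $C_j>0$ below depend on that set, but not on $Y$ or $t$.

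We have $\inf_{z\in\R}\int_0^1(1-s)|z+s|^{q-2}ds>0$. Hence \eqref{eq:hess} and Tonelli's theorem show that, on bounded sets, $\fD(g+h,g)$ is at least a constant times $\|h\|_q^q$. Therefore $\delta_t=\psi(c_t)-\psi(c^*)-\ip Y{c_t-c^*}$ satisfies
\[
C_1|c_t-c^*|^q\le\delta_t\le|r_t|\,|c_t-c^*|,
\]
where the second inequality is convexity. It follows that
\begin{equation}\label{eq:holder}
|r_t|\ge C_1|c_t-c^*|^{q-1},\qquad |r_t|\ge C_1^{1/q}\delta_t^{1/p}.
\end{equation}

\emph{Upper bound.} This half is the standard consequence of a H\"older error bound \citep{BNPS17}. By homogeneity, assume $|Y|=1$. Smoothness and \eqref{eq:holder} give
\[
\delta_t-\delta_{t+1}\ge2\eta(1-\eta\beta)|r_t|^2\ge C_2\delta_t^{1+\omega},\qquad\omega=\frac{2-p}p.
\]
By convexity of $z\mapsto z^{-\omega}$, we have $\delta_{t+1}^{-\omega}\ge\delta_t^{-\omega}+\omega C_2$ whenever $\delta_{t+1}>0$. So $\delta_t\le(\omega C_2t)^{-1/\omega}$. The sequence $2\eta|r_t|=|c_{t+1}-c_t|$ is nonincreasing, by nonexpansiveness. Hence $2\eta(1-\eta\beta)\,t\,|r_{2t}|^2\le\delta_t$. The upper bound follows, because $1+1/\omega=2/(2-p)$.

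\emph{Lower bound.} We exhibit two close label vectors whose dual solutions are far apart. Take unit vectors $g=\sS^*u$ and $h=\sS^*v$ with $u,v\in V$ and $gh=0$. For $\varepsilon\in[0,1]$, disjointness of the supports gives
\[
Y^\varepsilon:=\nabla\psi(u+\varepsilon v)=(1+\varepsilon^q)^{2/q-1}\big(\nabla\psi(u)+\varepsilon^{q-1}\nabla\psi(v)\big).
\]
These labels are nonzero and bounded, and $|Y^\varepsilon-Y^0|\le C_3\varepsilon^{q-1}$. By nonexpansiveness, the corresponding runs satisfy
\[
|c_t^\varepsilon-c_t^0|\le2\eta C_3\,t\,\varepsilon^{q-1}.
\]
Fix $\varepsilon_0\in(0,1]$ with $2\eta C_3\varepsilon_0^{q-2}\le|v|/2$, and take $\varepsilon=\varepsilon_0t^{-1/(q-2)}$. At time $t$ the two runs are within $\varepsilon|v|/2$ of each other, whereas their solutions $u$ and $u+\varepsilon v$ are $\varepsilon|v|$ apart. So one run is at distance at least $\varepsilon|v|/4$ from its solution. By \eqref{eq:holder}, its loss is at least $C_4\varepsilon^{2(q-1)}$. The lower bound follows, because $(q-1)/(q-2)=1/(2-p)$.
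\end{proof}

We now decide which case occurs for standard features. In the first three families $1<p<2$. For them the positivity of $\sigma_-$ comes from compactness, and we do not estimate its dependence on the inputs. For the fourth family we obtain a uniform bound.

\paragraph{Analytic features:} Let $\Omega\subseteq\R^D$ be open and connected, let $\pi$ have a density, and let each $H(x,\cdot)$ be real analytic. A nonzero element of $\cE$ then vanishes only on a null set. So Theorem~\ref{thm:dichotomy}(a) holds for \emph{every} finite set of inputs.

An example is $H(x,w)=e^{-|x-w|^2}$ with $\cX=\Omega=\R^d$ and Lebesgue measure. Convolution with a Gaussian is injective on $L^p$. Hence this RKBS is isometric to $L^p(\R^d)$, and it is not Hilbertizable.

\paragraph{Finitely many centers:} Let $\pi$ be the counting measure on $w_1,\dots,w_k$. Then $\cE$ is the row space of $\widehat H=(H(x_i,w_j))\in\R^{n\times k}$, and the count of \citet{BCE06} applies. Suppose that $k\ge2n-1$ and all $n\times n$ minors of $\widehat H$ are nonzero. A nonzero element of $\cE$ has at most $n-1$ zeros, so any two supports meet and case (a) holds. Suppose instead that $k\le2\operatorname{rank}\widehat H-2$. Split the centers into two sets of size less than the rank. Some nonzero element of $\cE$ vanishes on each set, so case (b) holds. For $n,k\ge2$ and a generic $\widehat H$, the rate is thus linear uniformly in the labels exactly when $k\ge2n-1$.

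\paragraph{ReLU features:} Let $\cX=\R^d$, write $\tilde x=(x,1)$, and let $\pi$ be the standard Gaussian measure on $\R^{d+1}$. The features $H(x,w)=\max\{0,\ip w{\tilde x}\}$ give infinitely wide two-layer networks with output weights in $L^p$.

\begin{theorem}[ReLU features]\label{thm:relu}
Let $1<p<2$. The ReLU space $\cB_p$ is not Hilbertizable. For distinct inputs $x_1,\dots,x_n$, case (a) of Theorem~\ref{thm:dichotomy} holds if and only if no five of them lie on a line.
\end{theorem}

The proof, in Appendix~\ref{app:relu}, adapts Kelly's argument for the Sylvester--Gallai theorem \citep{Cox48}. For $d\ge2$, inputs drawn independently from a density therefore give a linear rate almost surely, for all labels at once. For $d=1$ and $n\ge5$, the worst-case rate is always polynomial.

\paragraph{Leaky ReLU features:} Keep the same $\cX$ and $\pi$, and let $H(x,w)=\phi(\ip w{\tilde x})$, where $\phi(z)=\max\{z,az\}$ and $0<a<1$. The next result includes $p>2$, where the mirror map is not strongly convex. It is proved in Appendix~\ref{app:leaky}.

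\begin{proposition}\label{prop:leaky}
Let $1<p<\infty$, $p\ne2$. The leaky ReLU space $\cB_p$ is not Hilbertizable. Suppose that the Gram matrix $(\ip{\tilde x_i}{\tilde x_j})$ is invertible, with condition number at most $\chi$. Then $\Phi$ is regular along $\cE=\operatorname{span}\{H(x_i,\cdot)\}$, with $\kappa_\Phi$ bounded in terms of $p$, $a$ and $\chi$ alone.
\end{proposition}

For such inputs and any smooth P\L{} loss on the sample, MDA started in $\cE$ reaches relative error $\varepsilon$ in $O(\kappa_\sL\log(1/\varepsilon))$ steps, as gradient descent does in a Hilbert space.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Necessity of regularity: Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

After a translation and the addition of a constant, $f^*=0$ and $\sL^*=0$. By \eqref{eq:smoothE}, \eqref{eq:growth} and convexity, every $d\in\cB$ satisfies
\begin{equation}\label{eq:twosided}
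\tfrac\mu2\|d\|_\cE^2\le\sL(d)\le\tfrac\gamma2\|d\|_\cE^2,\qquad \|d\|_\cE\le\tfrac2\mu\|\partial_d\sL\|.
\end{equation}

\emph{Upper bound in \eqref{eq:regular}.} Let $g,g'\in\cA$ and $u=(g-g')/\eta\in\cE$. The functional $\sL-\ip\cdot u$ is continuous, convex and coercive on the reflexive space $\cB/\cE^\perp$. It therefore has a minimizer $d$, and $\partial_d\sL=u$. With $a=\sT g-d$, one step of MDA on $\sL_a$ leads from $g$ to $g'$. The hypothesis at $t=1$ and \eqref{eq:twosided} give $\|\sT g'-a\|_\cE\le C\sqrt{\gamma/\mu}\,\|d\|_\cE$. Hence
\begin{equation}\label{eq:lip}
\|\sT g'-\sT g\|_\cE\le\frac{2(1+C\sqrt{\gamma/\mu})}{\mu\eta}\,\|g'-g\|.
\end{equation}
Integrating along the segment from $g$ to $g'$ gives the upper bound.

\emph{Lower bound in \eqref{eq:regular}.} Fix $g\in\cA$ and $a\in\cB$, and put $f=\sT g$. Run MDA on $\sL_a$ from $g$. By \eqref{eq:gradbound}, the hypothesis and \eqref{eq:twosided},
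\[
\|g_{t+1}-g_t\|\le\eta\gamma C\lambda^t\|a-f\|.
\]
So $g_t$ converges to some $\bar g\in\cA$ with $\|\bar g-g\|\le R\|a-f\|$, where $R=\eta\gamma C/(1-\lambda)$. By \eqref{eq:twosided} and \eqref{eq:lip}, $\sT\bar g-a\in\cE^\perp$. For any $g'\in\cA$, two applications of convexity give
\[
\Phi^*(g')\ge\Phi^*(\bar g)+\ip a{g'-\bar g}\ge\Phi^*(g)+\ip f{\bar g-g}+\ip a{g'-\bar g}.
\]
Consequently,
\[
\fD(g',g)\ge\ip{a-f}{g'-\bar g}\ge\ip{a-f}{g'-g}-R\|a-f\|^2.
\]
The supremum of the right side over $a$ is $\|g'-g\|^2/(4R)$, which gives the lower bound.

Finally, $h\mapsto\Phi^*(g+h)$ is strongly convex on $\cE$ and has a Lipschitz derivative. A Banach space that carries such a function is isomorphic to a Hilbert space \citep[Theorem~2.5]{BW25}. \qed

\subsection{ReLU features: Proof of Theorem~\ref{thm:relu}}\label{app:relu}

Suppose first that $x_1,\dots,x_5$ lie on a line in this order. Write $x_2=\lambda x_1+(1-\lambda)x_3$ with $0<\lambda<1$, and put
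\[
g=\lambda H(x_1,\cdot)+(1-\lambda)H(x_3,\cdot)-H(x_2,\cdot).
\]
Then $g(w)\ne0$ exactly when $\ip w{\tilde x_1}\ip w{\tilde x_3}<0$. Define $h$ in the same way from $x_3,x_4,x_5$. An affine function on a line changes sign at most once, so $gh=0$ and phase retrieval fails.

Infinitely many consecutive triples on a line give a sequence of nonzero, disjointly supported functions in $\cB_p^*$. Their closed span is isometric to $\ell_q$. Hence $\cB_p$ is not Hilbertizable.

Conversely, let $g,h\in\cE$ be nonzero with $gh=0$ almost everywhere. By continuity, $gh=0$ everywhere. We must find five collinear inputs. We work with functions on $\R^{d+1}$ of the form
\begin{equation}\label{eq:kink}
G(w)=\sum_{k=1}^na_k|\ip w{\tilde x_k}|+\Lambda(w),\qquad\Lambda\text{ linear},
\end{equation}
and call $k$ a \emph{kink} of $G$ if $a_k\ne0$. The hyperplanes $\tilde x_k^\perp$ are distinct. So if $k$ is a kink, $G$ fails to be differentiable on a dense subset of $\tilde x_k^\perp$. The elements of $\cE$ are the functions \eqref{eq:kink} with $\Lambda(w)=\ip w{\sum_ka_k\tilde x_k}$.

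\smallskip
\emph{Step 1. If $G,G'$ have the form \eqref{eq:kink}, $GG'=0$, and $k$ is a kink of $G$, then $G'=0$ on $\tilde x_k^\perp$.}
Indeed, if $G'(w)\ne0$, then $G$ vanishes near $w$ and so is differentiable near $w$. This excludes $w\in\tilde x_k^\perp$.

\smallskip
\emph{Step 2. If moreover $G$ has a kink $i$ and $G'$ has a kink $j\ne i$, then both linear parts vanish and each function has at least three kinks.}
By Step~1, the even and odd parts of $G'$ vanish on $\tilde x_i^\perp$. These are the sum and the linear part in \eqref{eq:kink}. The $j$th term alone does not vanish on $\tilde x_i^\perp$, so $G'$ has at least two kinks. By symmetry, so does $G$. By Step~1 again, each linear part vanishes on two distinct hyperplanes and is therefore zero.

Now $G$ vanishes on the nonempty open set $\{G'\ne0\}$. Taking the gradient at a point of this set outside all the hyperplanes gives $\sum_k\pm a_k\tilde x_k=0$ for some choice of signs. No two of the vectors $\tilde x_k$ are proportional, so $G$ has at least three kinks. The same holds for $G'$.

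\smallskip
Let $I$ and $J$ be the sets of kinks of $g$ and $h$. Call a line in $\R^d$ \emph{mixed} if it contains $x_i$ and $x_j$ for some $i\in I$ and $j\in J$ with $i\ne j$. A mixed line exists. Otherwise $I=J$ would be a singleton, and $g$ and $h$ would be proportional.

\smallskip
\emph{Step 3. Every mixed line contains at least three inputs indexed by $I$ and at least three indexed by $J$.}
Let $P$ index the inputs on the line, and let $U=\operatorname{span}\{\tilde x_k:k\in P\}$. For $k\notin P$ we have $\tilde x_k\notin U$. So there is $w_0\in U^\perp$ with $\ip{w_0}{\tilde x_k}\ne0$ for all $k\notin P$. By Step~1, $g(w_0)=h(w_0)=0$. For small $v$ we therefore have $g(w_0+v)=G(v)$ and $h(w_0+v)=G'(v)$, where $G$ and $G'$ have the form \eqref{eq:kink} and have kink sets $I\cap P$ and $J\cap P$. By positive homogeneity, $GG'=0$ everywhere. Step~2 now applies.

\smallskip
\emph{Step 4. The inputs indexed by $I\cup J$ are collinear.}
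If not, choose such an input $z$ and a mixed line $\ell$ not containing it, at the least possible distance. By symmetry, assume that $z$ is indexed by $I$. By Step~3, two inputs $z_1,z_2\in\ell$ indexed by $J$ lie on the same closed side of the foot of the perpendicular from $z$. Let $z_1$ be the nearer one to the foot. The line $\ell'$ through $z$ and $z_2$ is mixed. Computing the area of the triangle $zz_1z_2$ in two ways gives
\[
0<\operatorname{dist}(z_1,\ell')=\frac{|z_1-z_2|}{|z-z_2|}\operatorname{dist}(z,\ell)<\operatorname{dist}(z,\ell),
\]
which contradicts the choice of $z$ and $\ell$.

\smallskip
\emph{Step 5. There are at least five such inputs.}
Let $v$ be a unit vector along their line. Let $\tau_1<\dots<\tau_m$ be the numbers $\ip{x_k}v$ for $k\in I\cup J$. The functions $s\mapsto g(v,-s)$ and $s\mapsto h(v,-s)$ are piecewise affine with breakpoints among the $\tau_l$. Each has a breakpoint, so neither is zero.

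By Step~2, the linear parts of $g$ and $h$ vanish, so their coefficients satisfy $\sum_ka_k\tilde x_k=0$. Both functions of $s$ therefore vanish outside $(\tau_1,\tau_m)$. Hence the first is nonzero at some $\tau_l$ and the second at some $\tau_{l'}$, with $1<l,l'<m$. On an interval between consecutive breakpoints both are affine and their product is zero, so one of them vanishes identically. This forces $|l-l'|\ge2$, and thus $m\ge5$. \qed

\subsection{Leaky ReLU features: Proof of Proposition~\ref{prop:leaky}}\label{app:leaky}

We have $\phi(z)=az+(1-a)\max\{0,z\}$. The linear term cancels in the three-point combinations of Appendix~\ref{app:relu}, so $\cB_p^*$ again contains $\ell_q$.

By Proposition~\ref{prop:overlap}, it remains to bound $\sigma_-$ from below if $q>2$, and $\sigma_+$ from above if $q<2$. Constants below depend only on $p,a,\chi$ and their subscripts. Rescaling all the $\tilde x_i$ by one positive factor does not change $\cE$. So we may assume that the Gram matrix lies between $\chi^{-1}I$ and $I$.

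Let $g=\sum_ic_i\phi(Z_i)$, where $Z_i=\ip w{\tilde x_i}$ and $c\ne0$. Put $M=|\mathbb Eg|+|c|$. Since $g$ is a $|c|$-Lipschitz function of $w$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\|g-\mathbb Eg\|_r\le C_r|c|,\qquad\|g\|_r\le C_rM\qquad(1\le r<\infty).
\end{equation}

In distribution, $Z=\chi^{-1/2}\xi+Z'$, where $\xi$ is standard Gaussian and independent of $Z'$. Given $Z'$, the variables $\phi(Z_i)$ are independent and have densities bounded by $\sqrt\chi/a$. If independent variables have densities bounded by $B$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2B$ \citep[Theorem~1.2]{RV15}. Hence
\[
\pi(|g|\le\delta M)\le C\delta M/|c|.
\]
Let $\delta\le1/4$, and let $m\ge1$ be an integer. If $M\le4|c|$, the last bound is at most $4C\delta$. If $M>4|c|$, then $|g|\le\delta M$ implies $|g-\mathbb Eg|\ge M/2$. By \eqref{eq:conc}, this has probability at most $C_m(|c|/M)^m$. In that case, take the geometric mean of the two bounds with weights $m/(m+1)$ and $1/(m+1)$. In both cases,
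\begin{equation}\label{eq:smallball}
\pi(|g|\le\delta M)\le C_m\,\delta^{m/(m+1)}.
\end{equation}

Together, \eqref{eq:conc} and \eqref{eq:smallball} show that $\|g\|_q$ and $M$ are comparable. Now let $g,h\in\cE$ be unit vectors.

If $q>2$, then \eqref{eq:smallball} gives a constant $\delta_0>0$ such that each of the events $|g|\ge\delta_0$ and $|h|\ge\delta_0$ has probability at least $2/3$. So $W(g,h)\ge\delta_0^q/3$.

If $q<2$, choose $r>1$ with $r(2-q)<1$, and then $m$ with $m/(m+1)>r(2-q)$. By \eqref{eq:smallball}, $\mathbb E|g|^{-r(2-q)}\le C$. H\"older's inequality and \eqref{eq:conc} give
\[
W(g,h)\le\big(\mathbb E|g|^{-r(2-q)}\big)^{1/r}\,\|h\|_{2r/(r-1)}^2\le C.
\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Aubin-Frankowski et~al.(2022)]{AKL22}
P.-C. Aubin-Frankowski, A. Korba, and F. L\'eger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. In \emph{NeurIPS}, 2022.

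\bibitem[Azizan and Hassibi(2019)]{AH19}
N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: Minimax optimality and implicit regularization. In \emph{ICLR}, 2019.

\bibitem[Balan et~al.(2006)]{BCE06}
R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 20, 2006.

\bibitem[Bauschke et~al.(2017)]{BBT17}
H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.

\bibitem[Bauschke et~al.(2019)]{BBCTW19}
H. H. Bauschke, J. Bolte, J. Chen, M. Teboulle, and X. Wang. On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity. \emph{J. Optim. Theory Appl.}, 182, 2019.

\bibitem[Bolte et~al.(2017)]{BNPS17}
J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.}, 165, 2017.

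\bibitem[Borchard and Wachsmuth(2025)]{BW25}
N. Borchard and G. Wachsmuth. Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686, 2025.

\bibitem[Celentano et~al.(2021)]{CMM21}
M. Celentano, T. Misiakiewicz, and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

\bibitem[Coxeter(1948)]{Cox48}
H. S. M. Coxeter. A problem of collinear points. \emph{Amer. Math. Monthly}, 55, 1948.

\bibitem[Diakonikolas and Guzm\'an(2021)]{DG21}
J. Diakonikolas and C. Guzm\'an. Complementary composite minimization, small gradients in general norms, and applications to regression problems. arXiv:2101.11041, 2021.

\bibitem[Freeman et~al.(2024)]{FOPT24}
D. Freeman, T. Oikhberg, B. Pineau, and M. A. Taylor. Stable phase retrieval in function spaces. \emph{Math. Ann.}, 390, 2024.

\bibitem[Gunasekar et~al.(2018)]{GLSS18}
S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.

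\bibitem[Kumar et~al.(2024)]{KBP24}
A. Kumar, M. Belkin, and P. Pandit. Mirror descent on reproducing kernel Banach spaces. arXiv:2411.11242, 2024.

\bibitem[Lai and Yin(2013)]{LY13}
M.-J. Lai and W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. \emph{SIAM J. Imaging Sci.}, 6, 2013.

\bibitem[Li et~al.(2025)]{LLHL25}
M. Li, K. Laib, T. Hatanaka, and I. Lestas. Convergence rate bounds for the mirror descent method: IQCs, Popov criterion and Bregman divergence. \emph{Automatica}, 2025.

\bibitem[Lu et~al.(2018)]{LFN18}
H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28, 2018.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{Nes04}
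Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Radhakrishnan et~al.(2020)]{RBU20}
A. Radhakrishnan, M. Belkin, and C. Uhler. Linear convergence of generalized mirror descent with time-dependent mirrors. arXiv:2009.08574, 2020.

\bibitem[Rudelson and Vershynin(2015)]{RV15}
M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.

\bibitem[Sch\"opfer(2016)]{Sch16}
F. Sch\"opfer. Linear convergence of descent methods for the unconstrained minimization of restricted strongly convex functions. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem[Yin(2010)]{Yin10}
W. Yin. Analysis and generalizations of the linearized Bregman method. \emph{SIAM J. Imaging Sci.}, 3, 2010.

\bibitem[Zhang et~al.(2009)]{ZXZ09}
H. Zhang, Y. Xu, and J. Zhang. Reproducing kernel Banach spaces for machine learning. \emph{J. Mach. Learn. Res.}, 10, 2009.

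\end{thebibliography}
\end{document}
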